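# Cutoff in the Memory of Binomial Time Series with Categorical Exogenous Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The logistic Binomial AR(1) model describes a group of $n$ individuals who respond to the previous count and to i.i.d. exogenous variables. Liu and Andrews proved that it is geometrically ergodic for each fixed $n$. In this paper, we ask how its memory depends on $n$ when the feedback from the previous proportion is fixed and contractive. The memory stays bounded if the exogenous term is constant or has a density. If the term takes finitely many values, we prove that the $\beta$-mixing coefficients fall abruptly from 1 to 0 at lag $\log n/(2\max\{h,\chi\})$. Here $h>0$ is the entropy of the exogenous term and $\chi$ is the Lyapunov exponent of the noiseless recursion. There are no exceptional parameter values, although the same formula can fail for the identity link. We also find the predictive information at every lag, to first order.

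## 1 Introduction

Inference for a time series relies on the process forgetting its past. The time needed to forget limits how far ahead an observation can help in forecasting. It is also the length of the transient after a change point, before the observations follow their new stationary distribution. Liu and Andrews [1] introduce a Binomial AR(1) model with logistic link and bounded i.i.d. exogenous variables, and they use its $\beta$-mixing coefficients to justify a monitoring procedure. The total $n$ is fixed in their theory. In an application such as customer engagement, however, $n$ can be very large, and the exogenous variables are often categorical, for example the type of promotion running on a given day.

In this work, we ask how long the series remembers when $n$ is large. For categorical exogenous variables, the answer is

$$t_n=\frac{\log n}{2\max\{h,\chi\}}.$$

Two mechanisms compete. The binomial noise blurs the proportion $X_t/n$ at scale $n^{-1/2}$. The effect of the initial count shrinks like $e^{-\chi t}$, so it disappears into this noise at time $\log n/(2\chi)$. Meanwhile, the exogenous variables create about $e^{ht}$ likely paths, which are numerous enough to fill an interval at resolution $n^{-1/2}$ at time $\log n/(2h)$. The main difficulty is to show that, when $h>\chi$, the paths do spread out this efficiently for every parameter value.

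Section 2 reviews related work. Section 3 introduces the model and its noiseless limit, and establishes a separation property of the logistic function. Section 4 treats the spreading of the paths. The main theorems are stated in Section 5 and applied to two designs in Section 6. All proofs are collected in Section 7.

## 2 Literature Review

Mixing conditions for time series are surveyed in [2]. For the present model, Theorem 3.1 of [1] gives geometric ergodicity by using the smallest transition probability, which is exponentially small in $n$. A contraction coupling, like the one Neumann [3] uses for Poisson autoregressions, gives an upper bound of order $\log n$ on the mixing time. Its constant is not sharp, and it gives no lower bound. That discrete inputs can obstruct mixing is classical: D. W. K. Andrews [4] shows that a linear AR(1) process with Bernoulli innovations need not be strongly mixing.

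An abrupt approach to stationarity is called a cutoff. Gerencsér and Ottolini [5] prove cutoff for a class of linear autoregressions with vanishing noise, where the time is set by contraction. Cutoff at a time set by entropy is known for randomly generated chains [6], [7], for the Chung–Diaconis–Graham process with almost every odd modulus [8], and for Ramanujan graphs [9]. Those proofs use an average over the chain or an optimal spectral bound. Neither is available for our model.

As $n\to\infty$, the model becomes an iterated function system, in general with overlaps. Its stationary law is exact dimensional [10]. Extending Hochman [11], Rapaport [12] computes the dimension for analytic systems with exponential separation. Bárány, Kolossváry and Troscheit [13] derive separation from a condition on the nonlinearities of long compositions, and show that it holds generically. We follow their compactness idea and verify the required condition for all contractive logistic systems. Identifying a composition of sigmoids through its singularities is an idea of Fefferman [14].

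Our analytic tool is the decoupling theorem of Bourgain, Demeter and Guth [15]. It underlies the restricted projection theorem of Gan, Guo and Wang [16] and the local smoothing estimates of Chen, Guo and Yang [17]. We also borrow the iteration of Pramanik and Seeger [18], the splitting into high and low frequencies of Guth, Solomon and Wang [19], and the reduction to Taylor polynomials in [12]. Projection estimates are used to improve dimension bounds along orbits in [20].

However, results on the stationary law describe the distribution after $t$ steps only down to scale $e^{-\chi t}$. When $h>\chi$, our question concerns the much finer scale $e^{-ht}$. To our knowledge, the mixing time in this regime has not been determined before.

## 3 Binomial autoregressive model with a large total

Let $\sigma(z)=1/(1+e^{-z})$. We use the model of [1] with autoregressive coefficient $\varphi_1=b/n$:

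$$X_t\mid\text{past},\boldsymbol W_t\sim\operatorname{Bin}(n,\pi_t),\qquad \pi_t=\sigma(\varphi_0+bX_{t-1}/n+\boldsymbol\gamma^T\boldsymbol W_t).\tag{1}$$

The $\boldsymbol W_t$ are i.i.d., and each is independent of the past.

**Assumption 1.** The parameters $\varphi_0,b,\boldsymbol\gamma$ and the law of $\boldsymbol W_t$ do not depend on $n$, and $\lambda:=|b|/4\in(0,1)$.

Put $Z_t=X_t/n$ and let $\Pi_n$ be its stationary law. Write $P^t(x,\cdot)$ for the law of $Z_t$ given $Z_0=x$. Equation (1) defines this law for every real $x$.

**Definition 1. Mixing coefficients.** With $\|\cdot\|_{TV}$ taking values in $[0,1]$, set

$$\operatorname{TV}_n(x,t)=\|P^t(x,\cdot)-\Pi_n\|_{TV},\qquad \beta_n(t)=\int\operatorname{TV}_n(x,t)\,\Pi_n(dx).$$

By the Markov property, $\beta_n(t)$ is the $\beta$-mixing coefficient of the stationary series. Both quantities are nonincreasing in $t$.

Throughout the paper,

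$$\delta=n^{-1/2},\qquad L=\log(1/\delta),\qquad I=[0,1],\qquad B(y,\rho)=[y-\rho,y+\rho].$$

Times, thresholds and functions may depend on $n$, but the positive constants $c,C$ do not. A sequence is *negligible* if it is $O(n^{-c})$ for some $c>0$. Estimates involving $L$ are meant for sufficiently large $n$.

### 3.1 Properties of the process

Removing the binomial noise gives the recursion

$$Y_t=\sigma(\varphi_0+bY_{t-1}+\boldsymbol\gamma^T\boldsymbol W_t).$$

Each step is a $\lambda$-contraction, so there is a unique stationary law $\mu$. Let $\mu_t^x$ be the law of $Y_t$ given $Y_0=x$.

**Lemma 3.1.** Under Assumption 1:

(a) If $Z_0=Y_0$ and both processes use the same exogenous variables, then $\mathbb E|Z_t-Y_t|\le C\delta$ for all $t$. The laws $\Pi_n$ and $\mu$ can also be coupled at mean distance at most $C\delta$.

(b) Two copies started at real points $x,x'$ can be coupled so that $\mathbb E|Z_t-Z_t'|\le\lambda^t|x-x'|$. For $t\ge1$,

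$$\|P^t(x,\cdot)-P^t(x',\cdot)\|_{TV}\le\lambda^t|x-x'|/\delta.$$

Section 7.1 gives the standard proof. Part (b) implies that the autocorrelation at lag $t$ is at most $\lambda^t$ in absolute value, whatever $n$ is. In two familiar cases, the mixing coefficients also decay uniformly in $n$.

**Proposition 3.1.** Under Assumption 1, if $\boldsymbol\gamma^T\boldsymbol W_t$ is constant or has a Lebesgue density, then $\sup_n\beta_n(t)\to0$ as $t\to\infty$.

This is proved in Section 7.2. Categorical variables behave differently.

### 3.2 Properties of the noiseless recursion

**Assumption 2.** The variable $\varphi_0+\boldsymbol\gamma^T\boldsymbol W_t$ takes $m\ge2$ values $\tau_1<\dots<\tau_m$, with positive probabilities $p_1,\dots,p_m$.

Both assumptions are in force from now on. Let $U_t\in\{1,\dots,m\}$ be the index of the value taken at time $t$, and put $f_i(x)=\sigma(\tau_i+bx)$.

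**Definition 2. Entropy and Lyapunov exponent.** Set

$$h=-\sum_ip_i\log p_i,\qquad \chi=-\sum_ip_i\int\log|f_i'|\,d\mu=-\int\log\big(|b|y(1-y)\big)\,\mu(dy),$$

and $D=\min\{1,h/\chi\}$.

For a word $u=u_1\dots u_t$, written in chronological order, put

$$f_u=f_{u_t}\circ\dots\circ f_{u_1},\qquad p_u=p_{u_1}\cdots p_{u_t},\qquad r_u=|f_u'(0)|.$$

The probability of a set of words of length $t$ is the sum of its weights $p_u$. Let $\kappa=\min_i\min_I|f_i'|>0$.

**Lemma 3.2.** There are an integer $k\ge1$ and $c>0$ with the following property. If words $u,v$ of equal length differ somewhere in their first $s$ letters, then for every interval $J\subset I$,

$$\sup_J|f_u-f_v|\ge c\,r_u(\kappa^s|J|)^k.$$

The proof, in Section 7.3, is where the logistic link is essential. The lemma says that the early exogenous values can be read from the shape of $f_u$, even if the ranges of the maps overlap heavily. In particular, Rapaport's theorem applies.

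**Lemma 3.3.** (a) For $Y\sim\mu$, the Shannon entropy of $\lfloor Y/\rho\rfloor$ is $(D+o(1))\log(1/\rho)$ as $\rho\to0$.

(b) For every $D'\in(0,D)$ there are $\theta>0$ and $C$ such that, for all $\rho>0$,

$$\int\mu(B(y,\rho))^\theta\,\mu(dy)\le C\rho^{\theta D'},$$

and any union of $N$ intervals of length $\rho$ has $\mu$-mass at most $C(N\rho^{D'})^{\theta/(1+\theta)}$.

Section 7.4 contains the proof. The passage from (a) to (b) follows [21], [22].

**Lemma 3.4.** Let $t=O(L)$ and $\epsilon>0$.

(a) Outside a set of negligible probability, words of length $t$ satisfy

$$|\log p_u+ht|\le\epsilon L,\qquad|\log r_u+\chi t|\le\epsilon L.$$

(b) If $h\ge\chi$, there is a set $\mathcal T_t$ of such words, whose complement has negligible probability, such that for all $y$ and $\rho\ge0$,

$$\sum_{u\in\mathcal T_t:\ f_u(I)\cap B(y,\rho)\ne\emptyset}p_u\le e^{\epsilon L}(\rho+e^{-\chi t}).$$

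(c) Let $h\ge\chi$, and let $g:I\to[0,C]$ have negligible Lebesgue integral. Then $\int_I\int g\,d\mu_t^x\,dx$ is negligible. If $g$ has Lipschitz constant $O(1/\delta)$, then $\int g\,d\mu$ is negligible too.

See Section 7.5 for the proof.

## 4 Smoothing by the exogenous variables

In this section, we regard the functions $f_u$ as curves in the plane, so that $\mu_t^x$ is the distribution of their heights above $x$. For a kernel $\psi$, write $\psi_\rho(y)=\rho^{-1}\psi(y/\rho)$. Fix a real even Schwartz function $\zeta$ whose Fourier transform equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. For $a\in\mathbb R^{d+1}$, let $Q_a(x)=a_0+a_1x+\dots+a_dx^d$.

**Lemma 4.1.** Fix $d\ge2$, $\epsilon>0$ and a bounded cube in $\mathbb R^{d+1}$. Put $q=d(d+1)$, $q'=q/(q-1)$ and $\psi=\zeta-\zeta_2$. Let $\rho\in(0,1]$ and $\Gamma>0$. Suppose that a measure $\nu$ on the cube has total mass at most 1 and gives mass at most $\Gamma\rho$ to every cube of side $\rho$. Then

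$$\Big\|\int\psi_\rho(y-Q_a(x))\,\nu(da)\Big\|_{L^{q'}(I\times\mathbb R)}\le C(\Gamma\rho^{-\epsilon})^{1/q},$$

where $C$ does not depend on $\nu,\Gamma,\rho$.

This is a dual form, for polynomials, of the local smoothing estimate in Proposition 5.2 of [17], and we do not claim it as new. Section 7.6 derives the form we need directly from decoupling.

**Definition 3. Flatness.** For a probability measure $\nu$ on $I$, let

$$M\nu(y)=\sup_{\rho\ge\delta}\frac{\nu(B(y,\rho))}{\rho}.$$

Time $t$ is *$\Gamma$-flat* if $\int_I\mu_t^x\{y:M\mu_t^x(y)>\Gamma\}\,dx$ is negligible.

Time 0 is $e^L$-flat. The next lemma shows that $s$ further steps reduce the threshold by nearly the full factor $e^{-hs}$, down to a floor. Put $A=2+k\log(2/\kappa)$.

**Lemma 4.2.** Let $h\ge\chi$ and $cL\le s\le t\le CL$. Suppose that time $t-s$ is $\Gamma$-flat. Given $\epsilon>0$, put $\Gamma'=\Gamma e^{-hs+\epsilon L}$. Let $\Delta$ be the largest of $\delta,2\delta,4\delta,\dots$ not exceeding $\max\{\delta,e^{-\chi t-As}\}$. Then:

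(a) The integral $\int_I\int_{\mathbb R}\big(|\mu_t^x*(\zeta_\delta-\zeta_\Delta)|-\Gamma'\big)_+dy\,dx$ is negligible.

(b) Time $t$ is $(e^{(A+1)s}+\Gamma')$-flat.

**Proposition 4.1.** Let $h>\chi$ and $\epsilon>0$. There is a sequence of times $t\le(1+\epsilon)L/h$ for which

$$\int_I\|(\mu_t^x-\mu)*\zeta_\delta\|_1\,dx$$

is negligible.

These are proved in Sections 7.7 and 7.8. The proposition follows by applying the lemma a large fixed number of times, with $s$ a small fraction of $L$.

## 5 Asymptotic results for the memory

Recall that $t_n=\log n/(2\max\{h,\chi\})$, which equals $DL/h$.

**Theorem 5.1.** Under Assumptions 1 and 2, for every $\epsilon\in(0,1)$ there is $c>0$ such that the following hold for all sufficiently large $n$.

(a) If $t\le(1-\epsilon)t_n$, then $\operatorname{TV}_n(j/n,t)\ge1-n^{-c}$ for every $j\in\{0,\dots,n\}$. In particular, $\beta_n(t)\ge1-n^{-c}$.

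(b) If $t\ge(1+\epsilon)t_n$, then $\beta_n(t)\le n^{-c}$. Moreover, $\operatorname{TV}_n(j/n,t)\le n^{-c}$ for all but at most $n^{1-c}$ values of $j$.

(c) If $t\ge(1+\epsilon)\log n/(2\chi)$, then $\operatorname{TV}_n(j/n,t)\le n^{-c}$ for every $j$. Thus (b) has no exceptional initial counts when $h\le\chi$.

The proof is given in Section 7.9. The theorem identifies a dependence that lasts for order $\log n$ steps, long after the autocorrelations have died out. Within the region $h>\chi$, the cutoff time depends only on the category probabilities. Applied to the parameters after a change point, the theorem gives the length of the transient from almost every count at which the change may occur.

We can also say how much is remembered before the cutoff. Let $\mathcal I_t$ be the mutual information between $X_0$ and $X_t$ in the stationary series.

**Theorem 5.2.** Under Assumptions 1 and 2,

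$$\sup_{t\ge1}\big|\mathcal I_t-h\,(t_n-t)_+\big|=o(\log n).$$

To first order, each extra step of forecast horizon costs $h$ nats until no information is left. Section 7.10 gives the proof.

We do not determine the width of the cutoff window, or whether exceptional initial counts actually exist when $h>\chi$. The case $|b|\ge4$ is outside our assumptions.

## 6 Application to two designs

### 6.1 The design of Liu and Andrews with a categorical variable

The regime can often be identified without computing $\mu$. Let $\tau_*=\max_i|\tau_i+b/2|$, and let $\eta_t$ be the logit of the stationary $Y_t$. Since $|\sigma(\eta)-1/2|\le|\eta|/4$, we have $|\eta_t|\le\tau_*+\lambda|\eta_{t-1}|$, and hence $|\eta_t|\le\tau_*/(1-\lambda)$. Also, $\chi=\log(1/\lambda)+2\,\mathbb E\log\cosh(\eta_t/2)$. Therefore

$$\log\frac1\lambda<\chi\le\log\frac1\lambda+\frac{\tau_*^2}{4(1-\lambda)^2}.$$

The simulations in [1] use $\varphi_0=-1$ and $\gamma=0.4$, with $b=1$ before the change and $b=2$ after it. Replace their exogenous variable by one with $m$ equally likely levels in $[0.5,1.5]$, so that $h=\log m$. For any placement of the levels, we obtain the following.

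| Feedback | Bounds on $\chi$ | $t_n=\log n/(2\chi)$ | $t_n=\log n/(2\log m)$ |
|---|---|---|---|
| $b=1$ | $4<e^\chi<4.17$ | $m=2,3,4$ | $m\ge5$ |
| $b=2$ | $2<e^\chi<2.87$ | $m=2$ | $m\ge3$ |

With at most four levels, doubling the feedback lengthens the memory. With five or more, it leaves $t_n$ unchanged.

### 6.2 The identity link

Consider instead $\pi_t=(1+W_t)/8+X_{t-1}/(2n)$ with $W_t\sim\operatorname{Bin}(2,1/2)$. Here $h=\frac32\log2$ and $\chi=\log2$. The law $\mu$ is that of a sum of two independent uniform variables, so it has a bounded density. But $\mu_t^x$ has fewer than $2^{t+1}$ atoms.

The argument for Theorem 5.1(a), applied to all these atoms, gives $\beta_n(t)\to1$ for $t\le(1-\epsilon)\log n/(2\log2)$. Thus mixing takes at least $3/2$ times as long as the formula for $t_n$ would predict. The formula is not a consequence of contraction and entropy alone.

## 7 Appendix

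### 7.1 Proof of Lemma 3.1

Since $\mathbb E|Z_t-\pi_t|\le\delta/2$,

$$\mathbb E|Z_t-Y_t|\le\delta/2+\lambda\,\mathbb E|Z_{t-1}-Y_{t-1}|.$$

This proves the first claim in (a), and letting $t\to\infty$ proves the second.

For (b), write $X_t=\sum_{i=1}^n\mathbf 1\{V_{t,i}\le\pi_t\}$ with independent uniform variables $V_{t,i}$. Use the same uniform and exogenous variables for both copies. Then

$$\mathbb E|Z_t-Z'_t|=\mathbb E|\pi_t-\pi'_t|\le\lambda\,\mathbb E|Z_{t-1}-Z'_{t-1}|.$$

The derivative of the binomial probability vector with respect to its logit has $\ell^1$ norm $\mathbb E|X-n\pi|\le\sqrt n/2$. Hence $\|P(x,\cdot)-P(x',\cdot)\|_{TV}\le\sqrt n\,\lambda|x-x'|$. Apply this bound after $t-1$ coupled steps. ∎

### 7.2 Proof of Proposition 3.1

For independent $Z_0,Z_0'\sim\Pi_n$, we have $\beta_n(t)\le\mathbb E\|P^t(Z_0,\cdot)-P^t(Z_0',\cdot)\|_{TV}$. In the constant case $\mu$ is a point mass, so $\mathbb E|Z_0-Z_0'|\le C\delta$. Lemma 3.1(b) then gives $\beta_n(t)\le C\lambda^t$.

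If the exogenous term has density $\varrho$, put $\omega(a)=\sup_{|a'|\le a}\|\varrho-\varrho(\cdot+a')\|_1$. This function is bounded and tends to 0 as $a\to0$. Couple the first $t-1$ steps and compare the laws of the two logits at time $t$. This gives $\beta_n(t)\le\mathbb E\,\omega(|b||Z_{t-1}-Z'_{t-1}|)$. The bound tends to 0 uniformly in $n$, because $\mathbb E|Z_{t-1}-Z'_{t-1}|\le\lambda^{t-1}$. ∎

### 7.3 Proof of Lemma 3.2

We first record bounded distortion. For $|y|<\pi/2$, we have $|\sigma(x+iy)|\le1$ and $|\sigma'(x+iy)|\le1/(4\cos^2(y/2))$. So, on a sufficiently thin open strip $S$ around $\mathbb R$, the $f_i$ are holomorphic and bounded, and $|f_i'|\le\lambda'<1$. In particular, $f_i(S)\subset S$.

Since $f_i''/f_i'=b(1-2f_i)$, the chain rule bounds $|f_u''/f_u'|$ on $S$ by a geometric series, uniformly in $u$. Thus

$$e^{-C|z|}r_u\le|f_u'(z)|\le e^{C|z|}r_u,\qquad z\in S.\tag{2}$$

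By Cauchy's estimates, the derivatives of $f_u$ of any fixed order are bounded on $I$, uniformly in $u$.

Put $F_u=(f_u-f_u(0))/f_u'(0)$, which is the identity for the empty word. By (2) and Montel's theorem, the closure $\mathcal K$ of $\{F_u\}$ under locally uniform convergence on $S$ is compact. Every $F\in\mathcal K$ is real with $F'>0$ on $\mathbb R$. For $u=iu'$ and real $x$, (2) gives

$$F_u'(x)=\frac{f_i'(x)}{f_i'(0)}\cdot\frac{f_{u'}'(f_i(x))}{f_{u'}'(f_i(0))}\le Ce^{-|bx|}.$$

Every member of $\mathcal K$ other than the identity inherits this bound. Consequently,

$$\lim_{x\to+\infty}x^2F'(x)\in\{0,\infty\}\quad\text{for every }F\in\mathcal K.\tag{3}$$

Let $\mathcal G$ be the compact family of functions

$$G=\alpha\,F\circ f_i+\tilde\alpha\,\tilde F\circ f_j,\qquad i<j,\quad F,\tilde F\in\mathcal K,\quad\max\{|\alpha|,|\tilde\alpha|\}=1,$$

with real coefficients. We claim that none is constant. Suppose that $G$ is constant. Both compositions are strictly monotone, so both coefficients are nonzero.

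Substitute $z=e^{-bx}$ and put $g_i(z)=1/(1+e^{-\tau_i}z)$. The function $\alpha F\circ g_i+\tilde\alpha\tilde F\circ g_j$ is real analytic on $(-e^{\tau_i},\infty)$. It is constant for $z>0$, and hence on the whole interval. Differentiation gives

$$\alpha e^{-\tau_i}g_i^2F'(g_i)=-\tilde\alpha e^{-\tau_j}g_j^2\tilde F'(g_j).$$

As $z\downarrow-e^{\tau_i}$, we have $g_i\to+\infty$ and $g_j\to1/(1-e^{\tau_i-\tau_j})$. The right side has a finite nonzero limit, which contradicts (3).

Thus, for each $(G,x)\in\mathcal G\times I$, some derivative of $G$ of positive order is nonzero at $x$. By compactness, there are $k$ and $c$ with $\max_{1\le l\le k}|G^{(l)}(x)|\ge c$ on $\mathcal G\times I$. Taylor's formula and equivalence of norms on polynomials of degree at most $k$ now give

$$\sup_{J'}|G-a|\ge c|J'|^k-C|J'|^{k+1}$$

for every real $a$ and interval $J'\subset I$. Passing to a short subinterval when necessary, we may drop the last term and decrease $c$.

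Finally, write $u=wiu'$ and $v=wjv'$, where $i\ne j$ and $|w|<s$. For some $G\in\mathcal G$ and real $a$,

$$f_u-f_v=\max\{r_{u'},r_{v'}\}\,(G-a)\circ f_w.$$

Here $r_{u'}\ge cr_u$ by (2), and $|f_w(J)|\ge\kappa^s|J|$. Taking $J'=f_w(J)$ completes the proof. ∎

### 7.4 Proof of Lemma 3.3

Theorem 1.2 of [12] concerns finitely many real analytic maps $f_i:I\to I$ with $0<|f_i'|<1$, positive weights, and no common fixed point. It states that $\dim\mu=\min\{1,h/\chi\}$ if, for some $c>0$ and infinitely many $t$, all distinct words of length $t$ satisfy $\sup_I|f_u-f_v|\ge c^t$.

Our maps take distinct values at every point, so they have no common fixed point. The separation follows from Lemma 3.2 with $s=t$ and $J=I$, since $r_u\ge\kappa^t$. The measure $\mu$ is exact dimensional [10], so its entropy dimension equals its dimension [23]. This proves (a).

For a discrete random variable $\xi$, let $H_\theta(\xi)=-\theta^{-1}\log\sum_a\mathbb P(\xi=a)^{1+\theta}$. If each value of $\xi'$ leaves at most $C$ possible values of $\xi$, the power mean inequality gives

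$$H_\theta(\xi)\le H_\theta(\xi,\xi')\le H_\theta(\xi')+\log C.\tag{4}$$

Write $[y]_l=\lfloor2^ly\rfloor$ and $a_\theta(l)=H_\theta([Y]_l)$, where $Y\sim\mu$. Independently of $Y$, build a word $w$ by adding i.i.d. letters at its front until $r_w\le2^{-l}$. Then $Y'=f_w(Y)$ has law $\mu$, and $c2^{-l}\le|f_w'|\le C2^{-l}$ on $I$. Put $\xi=[f_w(0)]_l$. By (4),

$$a_\theta(l+l')\ge H_\theta(\xi,[Y']_{l+l'})-C,\qquad H_\theta(\xi)\ge a_\theta(l)-C.$$

For each fixed $w$, (4) also gives $H_\theta([f_w(Y)]_{l+l'})\ge a_\theta(l')-C$. By convexity of $z^{1+\theta}$, this lower bound holds for the conditional law of $[Y']_{l+l'}$ given any value of $\xi$. Therefore

$$a_\theta(l+l')\ge a_\theta(l)+a_\theta(l')-C_0,$$

with $C_0$ independent of $\theta,l,l'$.

As $\theta\downarrow0$, $H_\theta$ tends to Shannon entropy. By (a), we can choose first $l_0$ and then $\theta$ so that $a_\theta(l_0)-C_0>D'l_0\log2$. Iteration and monotonicity in $l$ yield $\sum_E\mu(E)^{1+\theta}\le C2^{-\theta D'l}$, where $E$ ranges over dyadic intervals of length $2^{-l}$.

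For $\rho\le1$, choose $l$ with $\rho\le2^{-l}<2\rho$. A ball of radius $\rho$ centered in $E$ lies in $E$ and its two neighbors, which gives the first bound in (b). Hölder's inequality gives the second. Both are trivial for $\rho>1$. ∎

### 7.5 Proof of Lemma 3.4

We have $\log r_u=\sum_l\log|f'_{u_l}(f_{u_1\dots u_{l-1}}(0))|$. By contraction, changing one letter changes this sum by at most $C$. So does replacing the initial point 0 by $Y\sim\mu$, and hence the mean is $-\chi t+O(1)$. The bounded differences inequality, applied to this sum and to $\log p_u$, proves (a).

For (b), put $\epsilon'=\epsilon/3$ and $r=e^{-\chi t+2\epsilon'L}$. Keep the words that satisfy (a) with $\epsilon'$ and for which $f_u(I)$ contains a point $y_u$ with

$$\mu(B(y_u,4r))\le e^{\epsilon'L}r.$$

For a random word and an independent $Y\sim\mu$, the point $f_u(Y)$ has law $\mu$. By Lemma 3.3(b) and Markov's inequality, the last condition fails with probability at most $C(r^{D'-1}e^{-\epsilon'L})^\theta$. Since $D=1$, this is negligible for $D'$ close enough to 1.

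The kept words have $|f_u(I)|\le r$ by (2). Consider those whose images meet a given ball $B(y,r)$, and let $u$ be one of them. All their images lie in $B(y_u,4r)$, so their total probability is at most $\mu(B(y_u,4r))\le e^{\epsilon'L}r$. Covering $B(y,\rho)$ by at most $\rho/r+1$ balls of radius $r$ proves (b).

For (c), change variables and use (2) and part (b) with $\rho=0$:

$$\sum_{u\in\mathcal T_t}p_u\int_Ig(f_u(x))\,dx\le Ce^{\chi t+\epsilon L}\int_Ig(y)\sum_{u\in\mathcal T_t:\ y\in f_u(I)}p_u\,dy\le Ce^{2\epsilon L}\int_Ig.$$

This is negligible for small $\epsilon$, and so is the contribution of the other words. For the last claim, choose $t=O(L)$ with $\lambda^t\le\delta^2$. Then $|\int g\,d\mu_t^x-\int g\,d\mu|\le C\delta$ for all $x\in I$. ∎

### 7.6 Proof of Lemma 4.1

We use the decoupling theorem [15] in its Fourier support form; see also [24]. Split $I$ into $K$ equal intervals $J$. Suppose that $F_J\in L^q(\mathbb R^d)$ has Fourier support within distance $2dK^{-d}$ of $\{(x,\dots,x^d):x\in J\}$. Then, for $q=d(d+1)$,

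$$\Big\|\sum_JF_J\Big\|_q\le C_{d,\epsilon}K^\epsilon\Big(\sum_J\|F_J\|_q^2\Big)^{1/2}.$$

By Hölder's inequality, after renaming $\epsilon$,

$$\Big\|\sum_JF_J\Big\|_q^q\le CK^{q/2-1+\epsilon}\sum_J\|F_J\|_q^q.\tag{5}$$

For $\Phi\in L^q(I\times\mathbb R)$, put $\mathcal A\Phi(a)=\int_I\Phi(x,Q_a(x))\,dx$. We claim that if the frequencies of $\Phi$ in its second variable lie in $\{1/2\le|\xi|\le2\}$, then

$$\int_{\mathbb R\times\mathcal Q}|\mathcal A\Phi|^q\,da\le CR^\epsilon\|\Phi\|_q^q\tag{6}$$

for every cube $\mathcal Q\subset\mathbb R^d$ of side $R\ge1$. The factor $\mathbb R$ corresponds to $a_0$.

Fix a large integer $K$. Let $\mathcal C(R)$ be the best constant in place of $CR^\epsilon$ when the frequencies are restricted to $[1,1+K^{-d}]$. Jensen's inequality and integration in $a_0$ give $\mathcal C(R)\le R^d$.

Suppose that $R\ge K^d$, and let $\mathcal A_J$ denote the integral over $J$. By translating and dilating a fixed Schwartz function, choose $\omega$ with $|\omega|\ge1$ on $\mathcal Q$ and Fourier support in the ball of radius $1/R$. For fixed $a_0$, the frequencies of $\mathcal A_J\Phi(a_0,\cdot)$ have the form $\xi(x,\dots,x^d)$, with $x\in J$ and $\xi\in[1,1+K^{-d}]$. Thus (5) applies to $\omega\,\mathcal A_J\Phi(a_0,\cdot)$. Integrating in $a_0$ and using the decay of $\omega$, we obtain

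$$\int_{\mathbb R\times\mathcal Q}|\mathcal A\Phi|^q\le CK^{q/2-1+\epsilon}\sum_J\sup_{\mathcal Q'}\int_{\mathbb R\times\mathcal Q'}|\mathcal A_J\Phi|^q,$$

where $\mathcal Q'$ ranges over cubes of side $R$.

Let $x_J$ be the left endpoint of $J$. Put $\Phi_J(x,y)=\Phi(x_J+x/K,y)$, and define $a'$ by $Q_{a'}(x)=Q_a(x_J+x/K)$. Then

$$\mathcal A_J\Phi(a)=K^{-1}\mathcal A\Phi_J(a'),\qquad da=K^{q/2}da',\qquad\sum_J\|\Phi_J\|_q^q=K\|\Phi\|_q^q.$$

The image of $\mathbb R\times\mathcal Q'$ is covered by $C$ sets $\mathbb R\times\mathcal Q''$, with $\mathcal Q''$ of side $R/K$. The powers of $K$ add up to $(q/2-1+\epsilon)-q+q/2+1=\epsilon$. Hence

$$\mathcal C(R)\le CK^\epsilon\,\mathcal C(R/K),$$

with $C$ independent of $K$. Choose $K$ with $C\le K^\epsilon$ and iterate to get $\mathcal C(R)=O(R^{2\epsilon})$.

A smooth partition in frequency splits a general $\Phi$ into $O(K^d)$ pieces of norm $O(\|\Phi\|_q)$. Each has the restricted form after a bounded dilation, and possibly a reflection, of the second variable. Since $\epsilon$ is arbitrary, (6) follows.

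Now let $\tilde\nu$ be the image of $\nu$ under $a\mapsto a/\rho$. It lives on a cube of side $R=C/\rho$ and gives mass at most $\Gamma\rho$ to each unit cube. Put $\tilde G(x,y)=\int\psi(y-Q_a(x))\,\tilde\nu(da)$. For $\|\Psi\|_q=1$, let $\Phi(x,y)=\int\Psi(x,y')\psi(y'-y)\,dy'$.

Estimate (6) applies to $\Phi$ and to $x^j\partial_y\Phi$, all of which have bounded norm. Also, $\partial_{a_j}\mathcal A\Phi=\mathcal A(x^j\partial_y\Phi)$. Since $q>d+1$, Sobolev's inequality on the unit lattice cubes $E$ covering the support gives

$$\Big|\iint\tilde G\Psi\Big|^q=\Big|\int\mathcal A\Phi\,d\tilde\nu\Big|^q\le\Gamma\rho\sum_E\sup_E|\mathcal A\Phi|^q\le C\Gamma\rho R^\epsilon.$$

So $\|\tilde G\|_{q'}\le C(\Gamma\rho^{1-\epsilon})^{1/q}$. The norm in the lemma equals $\rho^{-1/q}\|\tilde G\|_{q'}$. ∎

### 7.7 Proof of Lemma 4.2

We will use the elementary bound

$$\|\zeta_\rho(\cdot-y)-\zeta_\rho(\cdot-y')\|_1\le C\min\{1,|y-y'|/\rho\}.\tag{7}$$

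*Part (a).* We may assume that $\Delta>\delta$, so that $\Delta\le e^{-\chi t-As}$. Put $\epsilon'=\epsilon/3$. Split $I$ into $2^s$ equal intervals $J$, with left endpoints $x_J$. Write a word of length $t$ as $u=wv$, with $|w|=s$. Call it *good for $J$* if

$$r_u\ge e^{-\chi t-s},\qquad p_w\le e^{-hs+\epsilon'L},\qquad M\mu_{t-s}^{f_w(x)}(f_u(x))\le\Gamma\ \text{ for some }x\in J.$$

The first two conditions fail with negligible probability by Lemma 3.4(a). Put $g(x)=\mu_{t-s}^x\{M\mu_{t-s}^x>\Gamma\}$, which has negligible integral by hypothesis. For every $x\in J$, the third condition fails with probability at most $\int g\,d\mu_s^x$. By Lemma 3.4(c), the probability of the bad words, averaged over $J$, is negligible.

Since $s\ge cL$, we can fix $d\ge2$, independent of $n$, with $2^{-s(d+1)}\le\delta^2$. Replace $x\mapsto f_u(x_J+2^{-s}x)$ by its Taylor polynomial of degree $d$ at 0. The error on $I$ is $O(\delta^2)$, and the coefficients lie in a fixed cube. Let $\nu_J$ put weight $p_u$ on the coefficient vector of each good word $u$.

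Suppose that the vectors of two good words $u,u'$ lie in one cube of side $\rho\in[\delta,\Delta]$. Then

$$\sup_J|f_u-f_{u'}|\le(d+2)\rho\le(d+2)e^{-\chi t-As}.$$

If their first $s$ letters differed, Lemma 3.2 would give

$$\sup_J|f_u-f_{u'}|\ge ce^{-\chi t-s}(\kappa/2)^{ks}=ce^{-\chi t-(A-1)s},$$

which is impossible for large $n$. Thus all good words in the cube begin with the same $w$. Choose one such word $u$, and a point $x\in J$ satisfying its third condition. The $\nu_J$-mass of the cube is at most

$$p_w\,\mu_{t-s}^{f_w(x)}\big(B(f_u(x),(d+2)\rho)\big)\le(d+2)\Gamma e^{-hs+\epsilon'L}\rho.$$

Put $G_J(x,y)=\int(\zeta_\delta-\zeta_\Delta)(y-Q_a(x))\,\nu_J(da)$. The kernel is the sum of $\psi_\rho$ over the $O(L)$ scales $\rho=\delta,2\delta,\dots,\Delta/2$. Lemma 4.1, with exponent $\epsilon'/2$, gives

$$\|G_J\|_{q'}\le CL\big(\Gamma e^{-hs+3\epsilon'L/2}\big)^{1/q}\le(\Gamma'e^{-\epsilon'L})^{1/q}$$

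uniformly in $J$. For $z\ge0$ we have $(z-\Gamma')_+\le z^{q'}(\Gamma')^{1-q'}$. Since $q'/q=q'-1$,

$$\int_I\int_{\mathbb R}(|G_J|-\Gamma')_+\,dy\,dx\le e^{-(q'-1)\epsilon'L}.$$

By (7), restoring the functions $f_u$ in place of their Taylor polynomials costs $O(\delta)$ in $L^1(dy)$. Restoring the bad words costs at most a constant times their probability. Averaging over $J$ proves (a).

*Part (b).* Restrict $\mu_t^x$ to the words in $\mathcal T_t$, choosing the tolerance in Lemma 3.4(b) so that its exponential factor is at most $e^{s/4}$. Since $\Delta\ge e^{-\chi t-As}/2$, the restricted measure gives each ball of radius $\Delta$ mass at most $3e^{(A+1/4)s}\Delta$. Its convolution with $\zeta_\Delta$ is therefore bounded in absolute value by $e^{(A+1/2)s}$. The discarded part has negligible mass.

Combining this with (a), applied with $\epsilon/2$, shows that

$$\int_I\int_{\mathbb R}(|\mu_t^x*\zeta_\delta|-\Lambda)_+\,dy\,dx\ \text{ is negligible, where }\ \Lambda=e^{(A+1/2)s}+\Gamma e^{-hs+\epsilon L/2}.\tag{8}$$

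It remains to prove that, for every probability measure $\nu$ on $I$ and every $N\ge1$,

$$\nu\{M\nu>CN\Lambda\}\le C\int(|\nu*\zeta_\delta|-\Lambda)_+\,dy+CL/N.\tag{9}$$

Indeed, (8) and (9), with $N=e^{c'L}$ for a small enough $c'>0$, imply (b).

Choose a probability density $\phi$ with Fourier support in $[-1,1]$ and with $\phi\ge c_0>0$ on $[-1,1]$. Then $\nu*\phi_\delta=(\nu*\zeta_\delta)*\phi_\delta$, so Jensen's inequality gives

$$\int(\nu*\phi_\delta-\Lambda)_+\le\int(|\nu*\zeta_\delta|-\Lambda)_+.$$

Partition $\mathbb R$ into cells $E$ of length $\delta$. On $E$ we have $\nu*\phi_\delta\ge c_0\nu(E)/\delta$. Hence the total mass of the cells with $\nu(E)>2\Lambda\delta/c_0$ is bounded by the first term on the right of (9).

Let $E^\rho$ be the closed $\rho$-neighborhood of $E$. For $\rho\ge\delta$, we have $\sum_E\nu(E^\rho)\le C\rho/\delta$. So the cells with $\nu(E^\rho)>N(\rho/\delta)\nu(E)$ have total mass at most $C/N$. Discard these cells for each of the $O(L)$ radii $\rho=2^j\delta\in[\delta,2]$. At every point of $I$ in a remaining cell, $M\nu\le2N\nu(E)/\delta\le4N\Lambda/c_0$. This proves (9). ∎

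### 7.8 Proof of Proposition 4.1

Fix a large integer $j$ and put $s=\lceil L/(hj)\rceil$. Choose $\epsilon'>0$ so that $\epsilon'L\le hs$ and $j\epsilon'L\le s$. Starting from the $e^L$-flatness of time 0, apply Lemma 4.2(b) with tolerance $\epsilon'$ at times $s,2s,\dots,js$. The number of applications does not depend on $n$. It follows that time $js$ is $\Gamma$-flat, with

$$\Gamma=je^{(A+1)s}+e^{L-hjs+s}\le e^{(A+2)s}.$$

Next put $s_1=\lceil(A+4)s/h\rceil$ and $t'=js+s_1$. Apply Lemma 4.2(a) at time $t'$, with step $s_1$ and tolerance $\epsilon'$. Now $\Gamma'\le e^{-s}$, and the corresponding scale $\Delta$ is negligible and satisfies $\Delta\ge e^{-\chi t'-As_1}/2$. Outside $[-1,2]$, the convolution in that lemma has $L^1$ norm $O(\Delta)$. Therefore

$$g(x)=\|\mu_{t'}^x*(\zeta_\delta-\zeta_\Delta)\|_1$$

has negligible integral over $I$. The function $g$ is bounded, and by (7) its Lipschitz constant is $O(1/\delta)$.

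Finally, put $s_2=\lceil(A+2)s_1/\chi\rceil$ and $t=t'+s_2$. Since $\mu_t^x=\int\mu_{t'}^{y}\,\mu_{s_2}^x(dy)$ and $\mu=\int\mu_{t'}^y\,\mu(dy)$,

$$\|(\mu_t^x-\mu)*\zeta_\delta\|_1\le\int g\,d\mu_{s_2}^x+\int g\,d\mu+\|(\mu_t^x-\mu)*\zeta_\Delta\|_1.$$

The first two terms have negligible integrals in $x$ by Lemma 3.4(c). For the third, apply the same random word to $x$ and to $Y\sim\mu$. By (2) and (7), for any $t$, any $\rho>0$ and any $x\in I$,

$$\|(\mu_t^x-\mu)*\zeta_\rho\|_1\le C\sum_{|u|=t}p_u\min\{1,r_u/\rho\}.\tag{10}$$

Outside a set of negligible probability, $r_u\le e^{-\chi t+s_1}\le2e^{-s_1}\Delta$. So the third term is negligible too.

For large $n$ we have $t\le(1+C/j)L/h$, where $C$ depends only on $A,h,\chi$. Choosing $j$ large completes the proof. ∎

### 7.9 Proof of Theorem 5.1

*Part (a).* By monotonicity, it suffices to take $t=\lfloor(1-\epsilon)t_n\rfloor$. Put $\epsilon'=\epsilon D/4$, $D'=D-\epsilon'$ and $\rho=\delta^{1-\epsilon'}$. Let $\Omega_x$ be the union of the balls $B(f_u(x),\rho)$ over words of length $t$ with $p_u\ge e^{-ht-\epsilon'L}$. Their number $N$ satisfies

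$$N\rho^{D'}\le e^{((1-\epsilon)D+\epsilon')L}e^{-(D-2\epsilon')L}=e^{-\epsilon'L}.$$

Lemmas 3.1(a) and 3.4(a), with Markov's inequality, show that $P^t(x,\Omega_x^c)$ is negligible uniformly in $x\in I$. On the other hand, couple $\Pi_n$ with $\mu$ and apply Lemma 3.3(b) to the doubled balls. This gives

$$\Pi_n(\Omega_x)\le C\delta/\rho+C(N\rho^{D'})^{\theta/(1+\theta)},$$

which is also negligible. This proves (a).

*Parts (b) and (c).* For any set $E$ and $s\ge1$, the function $g=P^s(\cdot,E)$ takes values in $[0,1]$ and has Lipschitz constant at most $\lambda^s/\delta$ on $\mathbb R$. Hence $\|g-g*\zeta_\delta\|_\infty\le C\lambda^s$. By Lemma 3.1(a),

$$P^{t+s}(x,E)-\Pi_n(E)=\int g\,d\big(P^t(x,\cdot)-\Pi_n\big)=\int g*\zeta_\delta\,d(\mu_t^x-\mu)+O(\lambda^s).$$

Consequently,

$$\operatorname{TV}_n(x,t+s)\le\|(\mu_t^x-\mu)*\zeta_\delta\|_1+C\lambda^s.\tag{11}$$

Take $s=\lceil\epsilon t_n/3\rceil$, so that $\lambda^s$ is negligible. For $t=\lceil(1+\epsilon/3)L/\chi\rceil$, estimate (10) and Lemma 3.4(a) show that the right side of (11) is negligible uniformly in $x\in I$. This proves (c), and also (b) when $h\le\chi$.

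Let $h>\chi$ and $T=\lceil(1+\epsilon)t_n\rceil$. Apply Proposition 4.1 with $\epsilon/3$. By (11) and monotonicity, $\int_I\operatorname{TV}_n(x,T)\,dx$ is negligible. The integrand has Lipschitz constant at most $\lambda^T/\delta$. Therefore

$$\frac1n\sum_{j=0}^n\operatorname{TV}_n(j/n,T)\le2\int_I\operatorname{TV}_n(x,T)\,dx+C\delta,$$

and Markov's inequality gives the claim about initial counts. Moreover, by Lemma 3.1(a),

$$\beta_n(T)\le\int\operatorname{TV}_n(x,T)\,\mu(dx)+C\lambda^T.$$

This is negligible by Lemma 3.4(c). ∎

### 7.10 Proof of Theorem 5.2

Write $H$ for Shannon entropy. If $\xi$ is integer valued and $\mathbb E|\xi-a(\xi')|\le R$ for some function $a$ and some $R\ge1$, then $H(\xi\mid\xi')\le\log R+C$. This follows by comparison with a two-sided geometric law. With Lemma 3.1(a), it gives

$$H(X_t\mid X_0)\le ht+H(X_t\mid X_0,U_1,\dots,U_t)\le ht+L+C.$$

The probabilities $\pi_t$ stay in a fixed compact subinterval of $(0,1)$. So every binomial point probability is at most $C\delta$, and $H(X_1\mid X_0,U_1)\ge L-C$.

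Let $\xi=\lfloor Z_1/\delta\rfloor$. The entropy bound above, the coupling of $\Pi_n$ with $\mu$, and Lemma 3.3(a) give $H(\xi)=DL+o(L)$. Also,

$$L+C\ge H(X_1\mid\xi)\ge H(X_1\mid X_0,U_1)-H(\xi\mid X_0,U_1)\ge L-C.$$

Thus $H(X_1)=(1+D)L+o(L)$. It follows that $\mathcal I_1\le ht_n+o(L)$ and, uniformly in $t\ge1$,

$$\mathcal I_t\ge h(t_n-t)_+-o(L).$$

By stationarity and the Markov property, $\mathcal I_t-\mathcal I_{t+1}$ is the conditional mutual information between $X_1$ and $X_{t+1}$ given $X_0$. It is nonnegative, and it is nonincreasing in $t$ by data processing. So $\mathcal I_t$ is nonincreasing and convex.

At $T=\lceil(1+\epsilon)t_n\rceil$, maximal coupling and Fano's inequality give

$$\mathcal I_T\le\beta_n(T)\log(n+1)+\log2=O(1)$$

by Theorem 5.1(b). Bound $\mathcal I_t$ by its chord on $[1,T]$ and by $\mathcal I_T$ afterwards. Letting $\epsilon\downarrow0$ gives the matching upper bound. ∎
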